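\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}

\title{A Short Proof of the Error Bound for Flow Matching Filters\\ via One-Step Recoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow matching filter stores a Bayesian posterior in a learned velocity field.
Feng, Wang, Zhang and Wu showed that the excess training loss of such a filter bounds its squared Wasserstein error against the exact filtering operator.
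Their proof, like the standard proofs of Wasserstein bounds for flow matching, compares the learned flow with the flow of the true marginal velocity.
It therefore rests on a separate theorem, namely that this second flow exists and ends at the target distribution.
We give a proof that needs neither the second flow nor the continuity equation.
We couple the model afresh with the straight training paths at each flow time.
The regression noise is then orthogonal to the error, and Pythagoras' theorem removes it to first order.
The complete argument takes about a page and proves the full theorem under its original hypotheses.
\end{abstract}

\section{Introduction}
\label{sec:intro}

State estimation for fluids, plasmas and other partially observed systems calls for a posterior distribution that is revised after every measurement.
The Belief Flow Filter (BFF) of \citet{feng} keeps this distribution in the weights of a flow matching model~\citep{lipman} and learns how to update them.
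Its main guarantee \citep[Theorem~3.1]{feng} is
\begin{equation}
  \cE(\phi)\;\le\;4C_L\,(L_K^2+1)\,\bigl(\cL(\phi)-C\bigr).
  \label{eq:original}
\end{equation}
Here $\cE$ is the error of the learned update, $\cL$ is the training loss, and $C$ is the irreducible variance in that loss.
The learned velocity and the exact filter have Lipschitz constants $L$ and $L_K$, and the proof in \citep{feng} gives $C_L=e^{2L+1}$.

The difficulty lies in the term $-C$.
Comparing a generated trajectory with a straight training path gives a bound by the whole loss $\cL$, which stays positive even for a perfect model.
To subtract $C$, existing proofs~\citep{albergo,benton,feng,gao,huang} first replace the straight paths by integral curves of the marginal velocity.
These curves must be shown to exist and to have the right distribution, although the hypotheses of Eq.~\eqref{eq:original} give no Lipschitz bound for the marginal velocity.
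The usual justification passes through the continuity equation and a uniqueness or representation theorem for its solutions.

Can the variance be subtracted while keeping the straight paths?
It can, provided that we \emph{choose a new coupling for every short step}.
Only the distributions of the two sides matter, so we may redraw the training velocity, given the current training point, independently of the generated point.
Over a step of length $\delta$, its noise then adds only $\delta^2$ times a variance to the squared distance.

This paper makes two contributions.

(1) A self-contained proof of Eq.~\eqref{eq:original} in which the theory of the marginal flow is replaced by one application of Pythagoras' theorem (Lemma~\ref{lem:step}).
The only facts used about the Wasserstein distance are its definition and the triangle inequality.

(2) As a by-product of the same lemma, a bound for the Euler sampler that requires no smoothness of the target and no regularity in flow time.

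The coupling itself is a standard device in optimal transport~\citep{ags,css1,css2}, and the final passage from beliefs to the filtering operator is that of \citet{feng}.
Appendix~\ref{app:related} gives the attributions in detail.

\section{Background}
\label{sec:background}

\subsection{Problem Setup}

We work in the setting of \citep{feng}.
At physical time $t\in\{1,\dots,T\}$ the hidden state is $s_t\in\R^n$, and the history of observations and actions is $h_t=(o_{1:t},a_{1:t-1})$.
The belief $b_t$ is the conditional law of $s_t$ given $h_t$.
It obeys the Bayesian recursion $b_{t+1}=K(b_t,o_{t+1},a_t)$, which we shorten to $b_{t+1}=Kb_t$.

We write $|\cdot|$ for the Euclidean norm and $\norm{Z}=(\E|Z|^2)^{1/2}$ for the $L^2$ norm of a random vector.
The distance $W_2(\mu,\nu)$ is the infimum of $\norm{X-Y}$ over all couplings $X\sim\mu$, $Y\sim\nu$.
For random vectors, $W_2(X,Y)$ means the distance between their laws.

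\subsection{Flow Representation of Beliefs}
\label{sec:flow}

A weight vector $\theta$ specifies a measurable velocity field $u=u_\theta(x,\tau)$, where $\tau\in[0,1]$ is flow time.
The model belief $\Phi(\theta)$ is the law of $Y_1$, where
\begin{equation}
  Y_\tau=Y_0+\int_0^\tau u(Y_\sigma,\sigma)\dd\sigma,
  \qquad Y_0\sim\mathcal N(0,I).
  \label{eq:ode}
\end{equation}
This is the only ODE that we solve.
If $u$ is $L$-Lipschitz in $x$ and $M=\int_0^1|u(0,\tau)|\dd\tau$ is finite, Picard iteration gives a unique solution, with $|Y_\tau|\le e^L(|Y_0|+M)$.
Hence $\int_0^1\norm{u(Y_\sigma,\sigma)}\dd\sigma<\infty$, and $Y$ is an indefinite integral in $L^2$.
It is therefore absolutely continuous in $L^2$, and by Lebesgue's differentiation theorem, for almost every $\tau$,
\begin{equation}
  \norm{Y_{\tau+\delta}-Y_\tau-\delta\,u(Y_\tau,\tau)}=o(\delta)
  \qquad(\delta\downarrow0).
  \label{eq:taylor}
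\end{equation}

\subsection{Operator Error and Training Loss}

\paragraph{Error of the learned update.}
BFF updates its weights by a rule $\theta_{t+1}=\mathcal K_\phi(\theta_t,o_{t+1},a_t)$ with trainable parameters $\phi$.
We use only that $\theta_t$ is a measurable function of $h_t$.
The operator error compares the exact and learned updates of the same model belief:
\begin{equation}
  \cE(\phi)=\frac1{T-1}\sum_{t=1}^{T-1}\E\,W_2^2\bigl(K\Phi(\theta_t),\Phi(\theta_{t+1})\bigr).
  \label{eq:error}
\end{equation}

\paragraph{The loss and its irreducible part.}
Let $s_t^{(0)}\sim\mathcal N(0,I)$ be independent of the data.
The straight training path has velocity $V_t=s_t-s_t^{(0)}$ and position $s_t^{(\tau)}=s_t^{(0)}+\tau V_t$.
Define
\begin{align}
  \cL(\phi)&=\frac1T\sum_{t=1}^T\int_0^1\E\,\bigl|u_{\theta_t}(s_t^{(\tau)},\tau)-V_t\bigr|^2\dd\tau,
  \label{eq:loss}\\
  C&=\frac1T\sum_{t=1}^T\int_0^1\E\,\bigl|\E[V_t\mid h_t,s_t^{(\tau)}]-V_t\bigr|^2\dd\tau.
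  \label{eq:C}
\end{align}
The conditional expectation in Eq.~\eqref{eq:C} is the \emph{marginal velocity}.
As usual, we take a jointly measurable version, obtained by conditioning also on an independent uniform $\tau$.
The constant $C$ does not depend on $\phi$ and is the one subtracted in \citep{feng}.
We suppose $\cL(\phi)<\infty$, since otherwise Eq.~\eqref{eq:original} asserts nothing.
This supplies all the integrability that the proof needs (Remark~\ref{rem:integrability}).

\section{One-Step Recoupling for Flow Matching Filters}

This section states an inequality for one step of flow time (Section~\ref{sec:step}) and the error bound that follows from it (Section~\ref{sec:main}).
The proofs are in Appendices~\ref{app:step} and~\ref{app:main}.

\subsection{A Single Step of Flow Time}
\label{sec:step}

Think of $X$ as a point on a training path with velocity $V$, and of $Y$ as a generated point that follows the learned field $f$.

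\begin{lemma}[One-step recoupling]
\label{lem:step}
Let $X,V,Y$ be square-integrable random vectors in $\R^n$, let $\bar V=\E[V\mid X]$, and let $f:\R^n\to\R^n$ be $L$-Lipschitz.
For every $\delta\ge0$,
\begin{equation}
  W_2^2\bigl(X+\delta V,\;Y+\delta f(Y)\bigr)
  \le\Bigl((1+\delta L)\,W_2(X,Y)+\delta\norm{f(X)-\bar V}\Bigr)^2
  +\delta^2\norm{V-\bar V}^2 .
  \label{eq:step}
\end{equation}
\end{lemma}

The two parts of the regression residual enter at different orders.
The learnable part $f(X)-\bar V$ contributes at order $\delta$.
The noise $V-\bar V$, which accounts for $C$, contributes at order $\delta^2$ and has no effect on the derivative at $\delta=0$.

\subsection{From the Training Loss to the Filtering Operator}
\label{sec:main}

Letting $\delta\downarrow0$ in Eq.~\eqref{eq:step} and integrating over flow time bounds the error of each belief.
The triangle inequality then bounds the error of the operator.

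\begin{theorem}[Excess loss controls the filter]
\label{thm:main}
Suppose that $u_\theta(\cdot,\tau)$ is $L$-Lipschitz for all $\theta,\tau$, and that $K(\cdot,o,a)$ is $L_K$-Lipschitz in $W_2$ for all $o,a$.
Put $c_L=\int_0^1e^{2L\tau}\dd\tau$.
For every $T\ge2$, with $C$ as in Eq.~\eqref{eq:C},
\begin{equation}
  \frac1T\sum_{t=1}^T\E\,W_2^2\bigl(\Phi(\theta_t),b_t\bigr)\;\le\;c_L\bigl(\cL(\phi)-C\bigr)
  \label{eq:belief}
\end{equation}
and
\begin{equation}
  \cE(\phi)\;\le\;\frac{T}{T-1}\,(1+L_K)^2\,c_L\bigl(\cL(\phi)-C\bigr).
  \label{eq:main}
\end{equation}
\end{theorem}

Since $T/(T-1)\le2$, $(1+L_K)^2\le2(L_K^2+1)$ and $c_L\le e^{2L}<C_L$, Eq.~\eqref{eq:main} implies Eq.~\eqref{eq:original}.
The sharpness at zero noted in \citep{feng} also follows: if $\cL(\phi)=C$, then $\Phi(\theta_t)=b_t$ almost surely for every $t$, and $\cE(\phi)=0$.

\section{Comparison and Consequences}

We address two questions.
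(1) Which parts of the earlier proofs have been removed?
(2) What does the lemma give when the step size stays positive?

\subsection{The Marginal Flow Is Not Needed}

Table~\ref{tab:compare} lists the reference process used in each proof.
For a fixed target, let $v(x,\tau)$ denote the marginal velocity.
The earlier proofs all need a process that solves $\dot Z_\tau=v(Z_\tau,\tau)$ and has the same law as the training path at each time.

\begin{table}[ht]
\centering
\small
\caption{\textbf{The process with which the learned flow is compared.}}
\label{tab:compare}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.23\linewidth}p{0.26\linewidth}p{0.43\linewidth}@{}}
\toprule
\textbf{Proof} & \textbf{Reference process} & \textbf{Why it has the right laws}\\
\midrule
\citep[Prop.~3]{albergo} & Flow of $v$ & Continuity equation, for smooth densities\\
\citep[Thm.~1]{benton} & Flow of $v$ & Smooth unique flow assumed; marginal preservation theorem of \citep{liu}\\
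\citep[Thm.~3.1]{feng} & Flow of $v$ & Taken from flow matching theory\\
\citep[Prop.~3.4]{gao} & Flow of $v$ & Separate lemma, with a limit as $\tau\uparrow1$\\
\citep[Thm.~5.1]{huang} & Characteristic of $v$ & Representation of a weak solution of the continuity equation\\
\midrule
This paper & Straight training path & By definition\\
\bottomrule
\end{tabular}
\end{table}

The Lipschitz hypothesis on $u_\theta$ does not provide $Z$.
For the bimodal belief with equal masses at $\pm1$, Bayes' rule gives
\[
  v(x,\tau)=\frac{\tanh\bigl(\tau x/(1-\tau)^2\bigr)-x}{1-\tau},
  \qquad
  \partial_xv(0,\tau)=\frac{\tau}{(1-\tau)^3}-\frac1{1-\tau},
\]
so the Lipschitz constant of $v$ is not even integrable in time.
The classical construction of $Z$ for a general belief has four stages.
One derives the continuity equation, solves the ODE for $\tau<1$ using local regularity of $v$, identifies the laws by a uniqueness theorem for the continuity equation \citep[Section~8.1]{ags}, and passes to the limit $\tau\uparrow1$.
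The last three stages can be traded for the superposition principle \citep[Theorem~8.2.1]{ags}.
Only then does the Gr\"onwall estimate begin.

Our proof also ends with a Gr\"onwall estimate, of about the same length.
The saving is that Lemma~\ref{lem:step} replaces the whole construction of $Z$.
In fact, for a uniformly Lipschitz $v$, the statement that its flow reaches the target is now a consequence: take $u=v$ in Eq.~\eqref{eq:single} below.

\subsection{Sampling with Finitely Many Steps}

The inference algorithm of \citep{feng} integrates Eq.~\eqref{eq:ode} by Euler steps.
Lemma~\ref{lem:step} applies to these steps as it stands (proof in Appendix~\ref{app:euler}).
Theorem~\ref{thm:main} does not depend on this result.

\begin{proposition}[Euler sampler]
\label{prop:euler}
Let $X_0,V\in L^2$ and $X_\tau=X_0+\tau V$, and let $u(\cdot,\tau)$ be $L$-Lipschitz for every $\tau$.
For $\delta=1/N$, define $\hat Y_0=X_0$ and $\hat Y_{k+1}=\hat Y_k+\delta\,u(\hat Y_k,k\delta)$.
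With $\bar V_k=\E[V\mid X_{k\delta}]$,
\[
  W_2^2(X_1,\hat Y_N)\le\frac{e^{2L+1}}{N}\sum_{k=0}^{N-1}
  \Bigl(\norm{u(X_{k\delta},k\delta)-\bar V_k}^2+\frac1N\norm{V-\bar V_k}^2\Bigr).
\]
\end{proposition}

Thus a sampler with $N$ steps pays for the excess loss on its grid and for a fraction $1/N$ of the irreducible variance there.

\section{Conclusion}

We proved the operator error bound for BFF directly from the paths that define its loss.
Redrawing the training velocity at each flow time makes the regression noise a second-order effect, which explains why its variance can be subtracted.
The scope of the result is discussed in Appendix~\ref{app:limits}.

\appendix

\section{Related Works}
\label{app:related}

\paragraph{Wasserstein bounds for flow matching.}
The operator bound is due to \citet{feng}.
The first half of their proof is the estimate of \citet[Proposition~3]{albergo}, with the same factor $e^{2L+1}$.
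\citet{benton} allow a time-dependent Lipschitz constant by using the Alekseev--Gr\"obner formula.
\citet{gao} treat the terminal limit of the marginal flow for targets on a cube.
\citet{huang} cover conditional and singular targets, and work with characteristics of the continuity equation without requiring a deterministic flow.
The latter two works use one-sided stability conditions, and in that respect go beyond the setting considered here.
The splitting of the loss into an excess and a variance is standard~\citep{lipman}.

\paragraph{Gluing in optimal transport.}
The proof of Lemma~\ref{lem:step} glues two joint laws along a common marginal and expands a square.
This is the calculation behind the semiconcavity of $W_2^2$ in \citet[Section~7.3]{ags}.
The same book differentiates $W_2^2$ along solutions of the continuity equation \citep[Theorem~8.4.7]{ags}.
That result offers another route to our differential inequality, through the theory of tangent velocities, which we avoid because an upper bound along explicit paths is enough.
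Cavagnari, Savar\'e and Sodini~\citep{css1,css2} study Euler schemes with random velocities, and use conditionally independent gluing to compare such a velocity with its conditional mean.
Theirs is the closest earlier technique.
Our contribution is to observe that this calculation suffices for the excess-loss bound, with none of the surrounding theory.

\paragraph{Redrawing the velocity.}
\citet{shaul} study a Markov chain that redraws the training velocity given the current point at each step.
They show that it approaches the flow matching Euler step as the steps shrink, and note that this derives the marginal velocity without the continuity equation.
We use the same redrawing inside a coupling with an imperfect model, so that no convergence theorem for the chain is needed.

\section{Limitations and Discussion}
\label{app:limits}

\paragraph{Hypotheses and constants.}
We keep both Lipschitz hypotheses of \citep{feng} and do not verify them for any particular network or physical system.
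The constant in Eq.~\eqref{eq:main} is smaller than the one in Eq.~\eqref{eq:original}, but a careful version of the earlier argument would give it too.

\paragraph{Discretization.}
Proposition~\ref{prop:euler} involves velocity errors at the grid points, which the time-averaged loss does not control by itself.
Its discretization term has order $N^{-1/2}$ in $W_2$.
Faster rates are available under regularity assumptions on the target~\citep{steph}.

\section{Proof of Lemma~\ref{lem:step}: the One-Step Inequality}
\label{app:step}

\begin{proof}
Both sides of Eq.~\eqref{eq:step} depend only on the law of $(X,V)$ and the law of $Y$.
We may therefore draw $(X,Y)$ from any coupling, and then draw $V$ from its conditional law given $X$, ignoring $Y$.
Then $\E[V\mid X,Y]=\bar V$, so $V-\bar V$ is orthogonal to every square-integrable function of $(X,Y)$.
By Pythagoras' theorem and the triangle inequality,
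\begin{align*}
  \norm{Y+\delta f(Y)-X-\delta V}^2
  &=\norm{Y-X+\delta\bigl(f(Y)-f(X)\bigr)+\delta\bigl(f(X)-\bar V\bigr)}^2+\delta^2\norm{V-\bar V}^2\\
  &\le\Bigl((1+\delta L)\norm{Y-X}+\delta\norm{f(X)-\bar V}\Bigr)^2+\delta^2\norm{V-\bar V}^2 .
\end{align*}
The left side is at least $W_2^2(X+\delta V,Y+\delta f(Y))$.
Take the infimum over the coupling of $X$ and $Y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: the Operator Error Bound}
\label{app:main}

\begin{proof}
We treat a single belief first and the filter second.

\medskip\noindent
\textbf{The excess loss bounds the belief error.}
Fix $t$ and work conditionally on $h_t$, so that $u=u_{\theta_t}$ is a fixed field.
Write $X_\tau=s_t^{(\tau)}$ and $V=V_t$, and let $Y$ solve Eq.~\eqref{eq:ode} with $Y_0=X_0$.
Then $X_1\sim b_t$ and $Y_1\sim\Phi(\theta_t)$.
Put
\[
  w(\tau)=W_2(X_\tau,Y_\tau),
  \qquad
  r(\tau)=\norm{u(X_\tau,\tau)-\E[V\mid X_\tau]} .
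\]
We have $w(0)=0$, and $w$ is absolutely continuous because $|w(\tau)-w(\sigma)|\le|\tau-\sigma|\norm V+\norm{Y_\tau-Y_\sigma}$.
Since $X_{\tau+\delta}=X_\tau+\delta V$, Eq.~\eqref{eq:taylor} and Lemma~\ref{lem:step} give, for almost every $\tau$,
\[
  w(\tau+\delta)^2
  \le W_2^2\bigl(X_\tau+\delta V,\;Y_\tau+\delta u(Y_\tau,\tau)\bigr)+o(\delta)
  \le w(\tau)^2+2\delta\,w(\tau)\bigl(Lw(\tau)+r(\tau)\bigr)+o(\delta).
\]
Hence $w'\le Lw+r$ almost everywhere.
(An interior zero of $w$ is a minimum, so $w'=0$ there whenever it exists.)
Integrating $(e^{-L\tau}w)'\le e^{-L\tau}r$ and applying Cauchy--Schwarz, we obtain
\begin{equation}
  W_2^2\bigl(\Phi(\theta_t),b_t\bigr)=w(1)^2
  \le\Bigl(\int_0^1e^{L(1-\tau)}r(\tau)\dd\tau\Bigr)^2
  \le c_L\int_0^1r(\tau)^2\dd\tau .
  \label{eq:single}
\end{equation}
By Pythagoras' theorem, $r(\tau)^2=\norm{u(X_\tau,\tau)-V}^2-\norm{\E[V\mid X_\tau]-V}^2$.
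Averaging Eq.~\eqref{eq:single} over $h_t$ and $t$ therefore gives Eq.~\eqref{eq:belief}.

\medskip\noindent
\textbf{The belief error bounds the operator error.}
Let $d_t=W_2(\Phi(\theta_t),b_t)$.
As in \citep{feng}, apply the triangle inequality through $b_{t+1}=Kb_t$.
Together with Cauchy--Schwarz, this gives
\[
  W_2^2\bigl(K\Phi(\theta_t),\Phi(\theta_{t+1})\bigr)
  \le(L_Kd_t+d_{t+1})^2
  \le(1+L_K)\bigl(L_Kd_t^2+d_{t+1}^2\bigr).
\]
Summing over $t<T$ and taking expectations yields $(T-1)\,\cE(\phi)\le(1+L_K)^2\sum_{t=1}^T\E\,d_t^2$.
Now Eq.~\eqref{eq:main} follows from Eq.~\eqref{eq:belief}.
\end{proof}

\begin{remark}[Integrability is automatic]
\label{rem:integrability}
The first step uses $V\in L^2$ and $\int_0^1|u(0,\tau)|\dd\tau<\infty$, conditionally on $h_t$.
Neither is an extra hypothesis.
Let $R_\tau=u(X_\tau,\tau)-V$.
Since $\cL(\phi)<\infty$, we have $\int_0^1\norm{R_\tau}^2\dd\tau<\infty$ for almost every history.
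The Lipschitz bound gives $(1-L\tau)|V|\le|R_\tau|+|u(0,\tau)|+L|X_0|$.
Choosing $\tau$ with $L\tau<1$ and $R_\tau\in L^2$ shows that $V\in L^2$.
Then $|u(0,\tau)|\le\norm{R_\tau}+\norm V+L\norm{X_\tau}$, which is integrable in $\tau$.
The identity for $r^2$ above also shows that $C\le\cL(\phi)<\infty$.
\end{remark}

\section{Proof of Proposition~\ref{prop:euler}: the Euler Sampler}
\label{app:euler}

\begin{proof}
Put $w_k=W_2(X_{k\delta},\hat Y_k)$ and $r_k=\norm{u(X_{k\delta},k\delta)-\bar V_k}$.
Combine Lemma~\ref{lem:step} with $(a+\delta b)^2\le(1+\delta)(a^2+\delta b^2)$ and $(1+\delta)(1+\delta L)^2\le e^{(2L+1)\delta}$ to get
\[
  w_{k+1}^2\le e^{(2L+1)\delta}\Bigl(w_k^2+\delta\,r_k^2+\delta^2\norm{V-\bar V_k}^2\Bigr).
\]
Iterating $N$ times from $w_0=0$ proves the claim.
\end{proof}

\end{document}
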